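\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Proof of the Convergence Rate of the Kronecker Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This report gives a short, self-contained proof of the high dimensional error rate of the Kronecker graphical lasso (KGlasso) stated by Tsiligkaridis, Hero and Zhou \cite{THZ}. With $n$ Gaussian samples and sparse Kronecker factors of dimensions $p$ and $f$, any fixed number $k\ge2$ of steps estimates both the precision matrix and the covariance matrix with squared Frobenius error $O_P((p+f)\log\max(p,f,n)/n)$. The proof uses one chi-square tail bound, the optimality condition of the graphical lasso, and a deterministic induction. It accounts for the dependence of the iterates on the data. The constants in the regularization parameters are required to exceed an explicit threshold, which is the same at every step. An example shows that the rate is false without such a threshold.
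\end{abstract}

\section{Introduction}\label{sec:intro}
A large covariance matrix can be estimated from few samples only if it has structure. When each observation is a $p\times f$ array, a standard choice is the matrix normal model
\begin{equation}\label{eq:model}
\Sigma_0=A_0\otimes B_0,
\end{equation}
with positive definite factors of sizes $p\times p$ and $f\times f$. The flip-flop (FF) algorithm of Dutilleul \cite{Dutilleul} and Werner {\it et al} \cite{Werner} fits (\ref{eq:model}) by maximizing the likelihood over one factor at a time. Allen and Tibshirani \cite{Allen} added $\ell_1$ penalties on the inverse factors. Each update then becomes a graphical lasso (Glasso) problem \cite{YL,Banerjee}, and the alternating scheme is known as KGlasso.

The main theorem of Tsiligkaridis {\it et al} \cite[Thm.~4]{THZ} states that, for sparse inverse factors, the KGlasso iterates have squared Frobenius error $O_P((p+f)\log M/n)$, where $M=\max(p,f,n)$. The only growth condition is $\max(p/f,f/p)\log M=o(n)$. The proof in \cite{THZ} derives a large deviation inequality by counting pairings in Isserlis' formula, imports a Glasso bound from Rothman {\it et al} \cite{Rothman}, and expands the error of the first two steps. Later steps are left to an induction that is not written out. The central difficulty is that every step reuses the same sample. The large deviation inequality \cite[Lemma~5]{THZ} is stated for a data-independent matrix, but it is applied conditionally to the error of the preceding step.

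The main contribution of this report is a complete proof in which the reuse of the sample is handled by the triangle inequality. The induction carries the entrywise $\ell_1$ distance from the current iterate to a multiple of the true factor, and the multiple is updated at each step. The noise entering the next step is linear in the iterate. It therefore suffices to bound the noise at the true factors, at the initial guess and at the coordinate matrices, none of which depends on the data. One union bound serves all steps. No moment combinatorics, conditioning or Taylor expansion of the log-determinant is needed, and no Glasso error bound is imported.

The closest earlier analyses are those of Zhou \cite{Gemini} and of Sun and Khare \cite{SK}. Zhou obtains the same rate for the noniterative Gemini estimator. Section 6 of \cite{Gemini} treats a three-step penalized FF variant based on correlation matrices, and entrywise $\ell_1$ norms are already used there to control the effect of an estimated factor. Sun and Khare use essentially the same concentration event as ours \cite[Eq.~(7)]{SK}, and they too bound the interaction of the two factors entrywise. Their seven-term expansion of the objective yields a constrained local minimizer, which need not be the output of the algorithm. For $p\asymp f$, with the sparsity and penalties considered here, it requires $p\log p=o(n)$, whereas the theorem below requires $\log p=o(n)$.

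The fact that a noiseless update returns a multiple of the true factor is used in \cite{Werner,THZ}. It is also the starting point of Lyu {\it et al} \cite{Lyu}, who study a renormalized tensor algorithm and state their one-step bound for fixed values of the other factors. Franks {\it et al} \cite{Franks} analyze the unpenalized FF algorithm through geodesic convexity and expansion of random quantum channels. Our two lemmas use standard techniques, which are credited where they appear. The simplification lies in the induction that joins them.

\subsection{Outline}
Section \ref{sec:notation} fixes notation. Sections \ref{sec:glasso} and \ref{sec:kglasso} describe the Glasso mapping and the KGlasso recursion. Section \ref{sec:rate} states the theorem and discusses the regularization parameters. The whole proof of the theorem is in Appendices \ref{app:noise}--\ref{app:main}. Appendix \ref{app:small} treats the example with small penalties, which the proof does not use.

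\section{Notation}\label{sec:notation}
For a matrix $U$, let $|U|_1=\sum_{i,j}|U_{ij}|$ and $|U|_\infty=\max_{i,j}|U_{ij}|$. The spectral and Frobenius norms are $\|U\|_2$ and $\|U\|_F$, and $\ip{U}{V}=\tr(U^TV)$. The number of nonzero off-diagonal entries of $U$ is $s_U$. The coordinate matrix $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere. The symmetric positive semidefinite and positive definite $d\times d$ matrices form the sets $S_+^d$ and $S_{++}^d$.

All parameters may depend on $n$, and limits are taken as $n\to\infty$. We put
\begin{equation*}
M=\max(p,f,n),\qquad \epsilon=\sqrt{\frac{\log M}{n}},\qquad
\rho=\Big(\frac1{\sqrt p}+\frac1{\sqrt f}\Big)\epsilon .
\end{equation*}

\section{Graphical Lasso Framework}\label{sec:glasso}
For $T\in S_+^d$ and $\lambda>0$, define
\begin{equation*}
G(T,\lambda)=\arg\min_{W\in S_{++}^d}\big\{\tr(TW)-\log\det W+\lambda|W|_1\big\}.
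\end{equation*}
The objective is strictly convex. It is at least $\sum_i(\lambda w_i-\log w_i)$, where the $w_i$ are the eigenvalues of $W$, so its sublevel sets are compact. Hence the minimizer $W$ exists and is unique, even for singular $T$. Its first order optimality condition is
\begin{equation}\label{eq:kkt}
W^{-1}=T+\lambda\Gamma,\qquad\text{where } |\Gamma|_\infty\le1 \text{ and } \Gamma_{ij}W_{ij}=|W_{ij}| \text{ for all } i,j.
\end{equation}

\section{Kronecker Graphical Lasso}\label{sec:kglasso}
Let $z_1,\dots,z_n$ be i.i.d.\ $N(0,\Sigma_0)$ with $\Sigma_0$ as in (\ref{eq:model}), and let $\hat S_n=\frac1n\sum_tz_tz_t^T$. Write $X_0=A_0^{-1}$, $Y_0=B_0^{-1}$ and $\Theta_0=X_0\otimes Y_0$. KGlasso starts from a deterministic guess $X=A_{init}^{-1}$ and minimizes
\begin{equation*}
\tr\big((X\otimes Y)\hat S_n\big)-f\log\det X-p\log\det Y+\bar\lambda_X|X|_1+\bar\lambda_Y|Y|_1
\end{equation*}
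alternately over $Y$ and over $X$. The $m$th pass uses parameters $\bar\lambda_Y^{(m)}$ and $\bar\lambda_X^{(m)}$.

We list the updates of both factors in a single sequence. Let $Z_t$ be the $p\times f$ matrix whose rows, concatenated, give $z_t$. Define the dimension, the true factor, the compression map and the normalized penalty of step $k$ by
\begin{align*}
k=2m-1:&\quad d_k=f,\quad \Omega_k=Y_0,\quad \cC_k(W)=\frac1{np}\sum_{t=1}^nZ_t^TWZ_t,\quad \lambda_k=\bar\lambda_Y^{(m)}/p,\\
k=2m:&\quad d_k=p,\quad \Omega_k=X_0,\quad \cC_k(W)=\frac1{nf}\sum_{t=1}^nZ_tWZ_t^T,\quad \lambda_k=\bar\lambda_X^{(m)}/f,
\end{align*}
with $d_0=p$ and $\Omega_0=X_0$. Algorithm 1 of \cite{THZ} is then the recursion
\begin{equation*}
W_0=A_{init}^{-1},\qquad W_k=G\big(\cC_k(W_{k-1}),\lambda_k\big).
\end{equation*}
Since $\cC_k$ preserves positive semidefiniteness, every $W_k$ is well defined. The estimate after $k\ge2$ steps is $\Theta(k)=W_k\otimes W_{k-1}$ for even $k$, and $\Theta(k)=W_{k-1}\otimes W_k$ for odd $k$.

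\section{High Dimensional Consistency of KGlasso}\label{sec:rate}

\subsection{MSE convergence rate of KGlasso}
\begin{assumption}[Uniformly bounded spectra]\label{as:spec}
For some constant $\kappa\ge1$, all eigenvalues of $A_0$, $B_0$ and $A_{init}$ lie in $[\kappa^{-1},\kappa]$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:spec} holds, that $s_{X_0}=O(p)$ and $s_{Y_0}=O(f)$, and that $\max(p/f,f/p)\log M=o(n)$. Fix $k\ge2$, and let
\begin{equation}\label{eq:pen}
48\kappa^5\frac{\epsilon}{\sqrt{d_{j-1}}}\le\lambda_j=O(\rho),\qquad 1\le j\le k.
\end{equation}
Then there is a constant $C$ such that, for all large $n$, with probability at least $1-12M^{-2}$,
\begin{equation}\label{eq:rate}
\|\Theta(k)-\Theta_0\|_F+\|\Theta(k)^{-1}-\Sigma_0\|_F\le C\sqrt{\frac{(p+f)\log M}{n}} .
\end{equation}
In particular, both errors are $O_P(\sqrt{(p+f)\log M/n})$.
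\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:main}.
\end{IEEEproof}

In our notation, the schedule of \cite[Thm.~4]{THZ} is $\lambda_1\asymp\epsilon/\sqrt p$ and $\lambda_j\asymp\rho$ for $j\ge2$, with unspecified constants. Every such schedule satisfies (\ref{eq:pen}) once its lower constants are at least $48\kappa^5$, whatever its upper constants are. The other hypotheses are those of \cite{THZ}. We have not optimized the number $48\kappa^5$, but the symbol $\asymp$ has to be read with some such threshold. The next result shows that a small constant at any one step can destroy the rate.

\begin{proposition}\label{prop:small}
Let $p=f=n$ and $A_0=B_0=A_{init}=I$. Fix $j\ge1$. Suppose that $\lambda_1,\dots,\lambda_{j-1}$ satisfy (\ref{eq:pen}) with $\kappa=1$, and that $\lambda_j=\rho/16$. Then, for $k=\max(j,2)$,
\begin{equation*}
\frac{\|\Theta(k)-\Theta_0\|_F}{\sqrt{(p+f)\log M/n}}\to\infty\quad\text{in probability.}
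\end{equation*}
\end{proposition}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:small}.
\end{IEEEproof}

\subsection{Discussion}
Suppose that $W_k=a_k\Omega_k+\Delta_k$ with $a_k$ bounded. The input to the next Glasso problem is a multiple of $\Omega_{k+1}^{-1}$ plus noise. By Lemma \ref{lem:noise}, the entries of this noise are of order
\begin{equation*}
\frac{\epsilon}{\sqrt{d_k}}+\frac{\epsilon|\Delta_k|_1}{d_k},
\end{equation*}
however $\Delta_k$ depends on the data. So the iterate is as useful as the true factor once $|\Delta_k|_1\le\sqrt{d_k}$. Lemma \ref{lem:glasso} gives $|\Delta_k|_1=O(d_k\rho)$, and the growth condition makes this $o(\sqrt{d_k})$. This slack is the reason one threshold serves every step.

Updating the scale $a_k$ also matters. With a fixed target, the change of scale caused by $\Delta_k$, which can be of order $\lambda_k$, would count as noise that the next penalty must dominate. With a moving target it is paid for only in the final Kronecker product.

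The proof also bounds each factor separately. If $\lambda_k\asymp\epsilon/\sqrt{d_{k-1}}$, which (\ref{eq:pen}) permits, then (\ref{eq:err}) shows that the Frobenius error up to scale is $O_P(\sqrt{p\log M/(nf)})$ for $X_0$ and $O_P(\sqrt{f\log M/(np)})$ for $Y_0$. Rates of this form are stated in \cite{Gemini,Lyu} for the estimators studied there.

\section{Conclusion}
The KGlasso rate of \cite{THZ} follows from a tail bound for finitely many fixed quadratic forms and from the Glasso optimality condition. Measuring the $\ell_1$ error against a rescaled target lets one deterministic argument cover both factors and any fixed number of steps.

\appendices

\section{Lemma \ref{lem:noise}}\label{app:noise}
The noise in the $k$th compression is the linear map
\begin{equation}\label{eq:noise}
\cN_k(W)=\cC_k(W)-\frac{\ip{\Omega_{k-1}^{-1}}{W}}{d_{k-1}}\,\Omega_k^{-1}.
\end{equation}
We bound it with the usual Chernoff argument for weighted chi-square variables, as in \cite{LM}.

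\begin{lemma}\label{lem:noise}
Let Assumption \ref{as:spec} hold and let $\epsilon\le1/4$. There is an event $\cE$ of probability at least $1-12M^{-2}$ on which $|\cN_1(W_0)|_\infty\le8\kappa^3\epsilon/\sqrt p$ and
\begin{equation}\label{eq:unif}
|\cN_{k+1}(a\Omega_k+\Delta)|_\infty\le8\kappa^2\epsilon\Big(\frac{a\kappa}{\sqrt{d_k}}+\frac{|\Delta|_1}{d_k}\Big)
\end{equation}
simultaneously for all $k\ge0$, all $a\ge0$ and all $d_k\times d_k$ matrices $\Delta$.
\end{lemma}
\begin{IEEEproof}
Fix a nonzero $pf\times pf$ matrix $H$ and put $\sigma=\kappa^2\|H\|_F$. The eigenvalues $\mu_i$ of $\frac12\Sigma_0^{1/2}(H+H^T)\Sigma_0^{1/2}$ satisfy $\sum_i\mu_i^2\le\sigma^2$. Diagonalizing this matrix gives
\begin{equation*}
Q:=n\ip{H}{\hat S_n-\Sigma_0}=\sum_{t,i}\mu_i(g_{ti}^2-1),
\end{equation*}
with independent standard normal $g_{ti}$. For $|u|\le1/4$ we have $\log\E e^{u(g_{ti}^2-1)}=-u-\frac12\log(1-2u)\le2u^2$. Taking $u=\pm\epsilon\mu_i/\sigma$, we obtain
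\begin{equation*}
\PP(\pm Q>8n\sigma\epsilon)\le e^{-8n\epsilon^2}\,\E e^{\pm\epsilon Q/\sigma}\le e^{-6n\epsilon^2}=M^{-6}.
\end{equation*}
Apply this to $H=U\otimes V$, where $U$ is $X_0$, $W_0$ or a $p\times p$ coordinate matrix, and $V$ is $Y_0$ or an $f\times f$ coordinate matrix. There are at most $(p^2+2)(f^2+1)\le6M^4$ such pairs. So, on an event $\cE$ of the stated probability, all of them satisfy
\begin{equation*}
|\ip{U\otimes V}{\hat S_n-\Sigma_0}|\le8\kappa^2\epsilon\|U\|_F\|V\|_F .
\end{equation*}
The $(i,j)$ entry of $d_k\,\cN_{k+1}(W)$ is $\ip{W\otimes E_{ij}}{\hat S_n-\Sigma_0}$ for even $k$ and $\ip{E_{ij}\otimes W}{\hat S_n-\Sigma_0}$ for odd $k$. Hence, on $\cE$, the bound $|\cN_{k+1}(W)|_\infty\le8\kappa^2\epsilon\|W\|_F/d_k$ holds when $W$ is $\Omega_k$ or a coordinate matrix, and also when $k=0$ and $W=W_0$. Since $\|W_0\|_F\le\kappa\sqrt p$, the first claim follows. For (\ref{eq:unif}), use $\|\Omega_k\|_F\le\kappa\sqrt{d_k}$, expand $\Delta=\sum_{i,j}\Delta_{ij}E_{ij}$, and apply the triangle inequality.
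\end{IEEEproof}

\section{Lemma \ref{lem:glasso}}\label{app:glasso}
Bounds of the following type are well known \cite{Rothman,JvdG}. The proof pairs the optimality condition with the error, as Loh and Wainwright do \cite{LW}, and uses the standard lasso split over the support \cite{BRT}.

\begin{lemma}\label{lem:glasso}
Let $\Omega\in S_{++}^d$ have $s$ nonzero entries, with $\|\Omega\|_2\le h$. Let $T\in S_+^d$ and $\lambda>0$ satisfy $|T-\Omega^{-1}|_\infty\le\lambda/2$ and $4h\lambda\sqrt s\le1$. Then $\Delta=G(T,\lambda)-\Omega$ satisfies
\begin{equation*}
\|\Delta\|_F\le4h^2\lambda\sqrt s,\qquad |\Delta|_1\le16h^2\lambda s .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Put $W=G(T,\lambda)$, $x=\|\Delta\|_F$ and $R=\Omega^{-1}-W^{-1}$. By (\ref{eq:kkt}), $R=(\Omega^{-1}-T)-\lambda\Gamma$, so $R_{ij}\Delta_{ij}\le\frac32\lambda|\Delta_{ij}|$ for all $i,j$. Where $\Omega_{ij}=0$ we have $\Delta_{ij}=W_{ij}$, and there $R_{ij}\Delta_{ij}\le-\frac12\lambda|\Delta_{ij}|$. Summing over $i,j$ gives
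\begin{equation}\label{eq:basic}
\ip{R}{\Delta}+\frac\lambda2|\Delta|_1\le2\lambda\sum_{\Omega_{ij}\ne0}|\Delta_{ij}|\le2\lambda\sqrt s\,x .
\end{equation}
Moreover $R=\Omega^{-1}\Delta W^{-1}$ and $\|W\|_2\le h+x$, so
\begin{equation*}
\ip{R}{\Delta}=\|\Omega^{-1/2}\Delta W^{-1/2}\|_F^2\ge\frac{x^2}{h(h+x)} .
\end{equation*}
Keeping only the first term on the left of (\ref{eq:basic}) gives $x\le2h\lambda\sqrt s\,(h+x)\le2h^2\lambda\sqrt s+x/2$, which is the first bound. Keeping only the second gives $|\Delta|_1\le4\sqrt s\,x$, and the second bound follows.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{IEEEproof}
The growth condition gives
\begin{equation}\label{eq:growth}
\epsilon^2\le(p+f)\rho^2\le8\max(p/f,f/p)\,\epsilon^2\to0 .
\end{equation}
Take $n$ large and work on the event $\cE$ of Lemma \ref{lem:noise}. All $O(\cdot)$ and $o(\cdot)$ bounds below are uniform on $\cE$, with constants that may depend on the step. For $j\ge1$, define
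\begin{equation*}
a_j=\frac{d_{j-1}}{\ip{\Omega_{j-1}^{-1}}{W_{j-1}}}>0,\qquad \Delta_j=W_j-a_j\Omega_j .
\end{equation*}
By (\ref{eq:noise}), the input of step $j$ is $\cC_j(W_{j-1})=(a_j\Omega_j)^{-1}+\cN_j(W_{j-1})$. We show by induction on $j\le k$ that
\begin{equation}\label{eq:ind}
\kappa^{-2}-o(1)\le a_j\le\kappa^2+o(1),\qquad |\cN_j(W_{j-1})|_\infty\le\lambda_j/2 .
\end{equation}
For $j=1$ we have $a_1^{-1}=\tr(A_0A_{init}^{-1})/p\in[\kappa^{-2},\kappa^2]$, and the noise bound follows from Lemma \ref{lem:noise} and (\ref{eq:pen}).

Suppose that (\ref{eq:ind}) holds for $j$. Apply Lemma \ref{lem:glasso} with $\Omega=a_j\Omega_j$, $h=2\kappa^3$ and $s=O(d_j)$. This is allowed because $\lambda_j\sqrt s=O(\rho\sqrt{d_j})=o(1)$ by (\ref{eq:growth}). It yields
\begin{equation}\label{eq:err}
\|\Delta_j\|_F=O(\lambda_j\sqrt{d_j})=o(1),\qquad |\Delta_j|_1=O(\lambda_jd_j)=o(\sqrt{d_j}).
\end{equation}
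Since $|\Omega_j^{-1}|_\infty\le\kappa$, the next scale satisfies
\begin{equation}\label{eq:scale}
\frac1{a_{j+1}}=a_j+\frac{\ip{\Omega_j^{-1}}{\Delta_j}}{d_j}=a_j+O(\rho),
\end{equation}
which gives the first half of (\ref{eq:ind}) for $j+1$. For $j<k$, the second half follows from (\ref{eq:unif}) and (\ref{eq:pen}), because $a_j\le2\kappa^2$ and $|\Delta_j|_1\le\sqrt{d_j}$:
\begin{equation*}
|\cN_{j+1}(W_j)|_\infty\le\frac{8\kappa^2(2\kappa^3+1)\epsilon}{\sqrt{d_j}}\le\frac{24\kappa^5\epsilon}{\sqrt{d_j}}\le\frac{\lambda_{j+1}}2 .
\end{equation*}
Thus (\ref{eq:ind})--(\ref{eq:scale}) hold for all $j\le k$.

Write the last two iterates as $X=aX_0+\Delta_X$ and $Y=bY_0+\Delta_Y$. Then
\begin{equation*}
\Theta(k)-\Theta_0=\Delta_X\otimes Y+aX_0\otimes\Delta_Y+(ab-1)X_0\otimes Y_0 .
\end{equation*}
The scales $a$ and $b$ are bounded, and $ab=1+O(\rho)$ by (\ref{eq:scale}). By (\ref{eq:err}), $\|\Delta_X\|_F=O(\rho\sqrt p)$ and $\|\Delta_Y\|_F=O(\rho\sqrt f)$. The Frobenius norm is multiplicative over Kronecker products, so each of the three terms has norm $O(\rho\sqrt{pf})=O(\epsilon\sqrt{p+f})$. This bounds the first term of (\ref{eq:rate}).

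Finally, (\ref{eq:ind}) and (\ref{eq:err}) show that all eigenvalues of $X$ and $Y$ are at least $\kappa^{-3}-o(1)$. Hence $\|\Theta(k)^{-1}\|_2=O(1)$, and the identity $\Theta(k)^{-1}-\Sigma_0=\Theta(k)^{-1}(\Theta_0-\Theta(k))\Sigma_0$ bounds the second term.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:small}}\label{app:small}
\begin{IEEEproof}
Put $\lambda=\lambda_j=\sqrt{\log n}/(8n)$ and $S=\cC_j(I)$. Then $S_{lm}=g_l^Tg_m/n^2$, where $g_1,\dots,g_n$ are independent standard normal vectors in $\mathbb R^{n^2}$. Let $r_{lm}$ be the cosine of the angle between $g_l$ and $g_m$. By rotation invariance, the $r_{lm}$ with $l<m$ are pairwise independent. Each has the law of $\xi/\|g_1\|_2$, where $\xi$ is the first coordinate of $g_1$. Therefore
\begin{equation*}
\PP(r_{lm}\ge4\lambda)\ge\PP(\xi\ge\sqrt{\log n})-\PP(\|g_1\|_2>2n)=n^{-1/2-o(1)},
\end{equation*}
since the subtracted term is $O(n^{-2})$ by Chebyshev's inequality. Call a pair $l<m$ large if $r_{lm}\ge4\lambda$. The number of large pairs has mean at least $n^{3/2-o(1)}$ and variance at most its mean. So, with probability tending to one, $\cE$ holds and there are at least $n^{5/4}$ large pairs. We work on this event.

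The induction of Appendix \ref{app:main}, run up to step $j-1$, gives $W_{j-1}=aI+\Delta$ with $a=1+o(1)$ and $|\Delta|_1=O(n\lambda)$. For $j=1$ this holds with $a=1$ and $\Delta=0$. The input of step $j$ is
\begin{equation*}
T=aS+\frac{\tr\Delta}{n}I+\cN_j(\Delta).
\end{equation*}
By (\ref{eq:unif}), $|S-I|_\infty=o(1)$ and $|\cN_j(\Delta)|_\infty=o(\lambda)$. Hence $T_{11}=1+o(1)$ and, for large $n$, $T_{lm}\ge3\lambda$ at every large pair. By (\ref{eq:kkt}), $|W_j^{-1}-T|_\infty\le\lambda$. Thus $[W_j^{-1}]_{11}=1+o(1)$, and the off-diagonal part of $W_j^{-1}$ has Frobenius norm at least
\begin{equation}\label{eq:lower}
2\lambda n^{5/8}=\tfrac14n^{1/8}\epsilon .
\end{equation}

Fix $L>0$ and suppose that $\|\Theta(k)-I\|_F\le L\sqrt{\log n}$. Since $W_j$ is a Kronecker factor of $\Theta(k)$, that matrix has $n$ disjoint principal submatrices that are positive multiples of $W_j$. One of them, say $cW_j$, satisfies $\|cW_j-I\|_F\le L\epsilon$. For large $n$ it follows that $\|c^{-1}W_j^{-1}-I\|_F\le2L\epsilon$. The $(1,1)$ entry shows that $c=1+o(1)$. So the off-diagonal part of $W_j^{-1}$ has Frobenius norm at most $3L\epsilon$, which contradicts (\ref{eq:lower}) for large $n$. Since $L$ is arbitrary and $(p+f)\log M/n=2\log n$, the claim follows.
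\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{THZ} T. Tsiligkaridis, A. O. Hero III, and S. Zhou, ``Convergence properties of Kronecker graphical lasso algorithms,'' arXiv:1204.0585, 2012.
\bibitem{Dutilleul} P. Dutilleul, ``The MLE algorithm for the matrix normal distribution,'' \emph{J. Statist. Comput. Simul.}, vol. 64, 1999.
\bibitem{Werner} K. Werner, M. Jansson, and P. Stoica, ``On estimation of covariance matrices with Kronecker product structure,'' \emph{IEEE Trans. Signal Process.}, vol. 56, 2008.
\bibitem{Allen} G. I. Allen and R. Tibshirani, ``Transposable regularized covariance models with an application to missing data imputation,'' \emph{Ann. Appl. Statist.}, vol. 4, 2010.
\bibitem{YL} M. Yuan and Y. Lin, ``Model selection and estimation in the Gaussian graphical model,'' \emph{Biometrika}, vol. 94, 2007.
\bibitem{Banerjee} O. Banerjee, L. El Ghaoui, and A. d'Aspremont, ``Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data,'' \emph{J. Mach. Learn. Res.}, vol. 9, 2008.
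\bibitem{Rothman} A. Rothman, P. Bickel, E. Levina, and J. Zhu, ``Sparse permutation invariant covariance estimation,'' \emph{Electron. J. Statist.}, vol. 2, 2008.
\bibitem{Gemini} S. Zhou, ``Gemini: Graph estimation with matrix variate normal instances,'' \emph{Ann. Statist.}, vol. 42, 2014.
\bibitem{SK} H. Sun and K. Khare, ``High dimensional convergence rates for sparse precision estimators for matrix-variate data,'' arXiv:2507.01741.
\bibitem{Lyu} X. Lyu, W. W. Sun, Z. Wang, H. Liu, J. Yang, and G. Cheng, ``Tensor graphical model: Non-convex optimization and statistical inference,'' arXiv:1609.04522.
\bibitem{Franks} C. Franks, R. Oliveira, A. Ramachandran, and M. Walter, ``Near optimal sample complexity for matrix and tensor normal models via geodesic convexity,'' arXiv:2110.07583.
\bibitem{LM} B. Laurent and P. Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol. 28, 2000.
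\bibitem{JvdG} J. Jankov\'a and S. van de Geer, ``Inference in high-dimensional graphical models,'' arXiv:1801.08512.
\bibitem{LW} P.-L. Loh and M. J. Wainwright, ``Regularized $M$-estimators with nonconvexity: Statistical and algorithmic theory for local optima,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.
\bibitem{BRT} P. Bickel, Y. Ritov, and A. Tsybakov, ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Ann. Statist.}, vol. 37, 2009.
\end{thebibliography}

\end{document}
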